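# The power of soft arc consistency

Claude

*Autonomous unpublished manuscript*

## Abstract

Optimal Soft Arc Consistency (OSAC) and Virtual Arc Consistency (VAC) bound the optimum of a Valued Constraint Satisfaction Problem by moving costs through single variables. Cooper et al. showed that these bounds are exact for submodular cost functions. We study their power on arbitrary languages over a finite domain.

We prove that a VAC instance attains its lower bound under two conditions: its current cost functions share a cyclic fractional polymorphism, and every domain value occurs in an assignment of finite cost. Languages without such a polymorphism are NP-hard, and the second condition is automatic when costs are finite. Hence classical arc consistency decides, for every tractable finite-valued language, whether all cost functions can be minimized simultaneously. For languages of bounded width, singleton arc consistency of the hard constraints can replace the second condition.

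We deduce the exact power of the algorithm given by Cooper et al. for OSAC under a finite upper bound. With non-negative weights and equality constraints allowed in instances, it solves precisely those finite languages which are solved by some fixed level of the Sherali–Adams hierarchy. It does so without creating any new scope.

**Keywords:** valued constraint satisfaction problem, soft arc consistency, linear programming, fractional polymorphism, bounded width

## 1. Introduction

A Valued Constraint Satisfaction Problem (VCSP) asks for the minimum of a sum of local cost functions. Soft arc consistency rewrites this sum so that a lower bound appears as a constant term $c_\varnothing$. Cooper, de Givry, Sanchez, Schiex, Zytnicki and Werner [6] introduced two strong forms of it. OSAC finds the best rewriting by linear programming. VAC applies classical arc consistency to the CSP $\mathrm{Bool}(P)$ formed by the tuples of cost zero.

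Their work raises two questions. They proved that a submodular VAC instance has an assignment of cost $c_\varnothing$. For which other cost functions is this true? They also extended OSAC to the situation met in branch and bound, where an upper bound $m$ is known, and compared arc-level reasoning with higher-order consistencies. Which tractable languages require the higher orders?

Our first result answers the first question on the whole tractable side of the VCSP dichotomy. Suppose that the cost functions of $P$ share a cyclic fractional polymorphism and that every domain value occurs in a finite-cost assignment. If $P$ is VAC, then its optimum is $c_\varnothing$ (Theorem 4.1). For languages of bounded width, it suffices that the hard constraints be singleton arc consistent (Theorem 5.1). As in [6, Theorem 10.2], the hypothesis concerns the cost functions of the VAC instance itself, after any shifting of costs.

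Our second result answers the second question. The algorithm $\mathrm{OSAC}_m$ of [6, Theorem 5.8] solves every finite language that is solved by a fixed level of the Sherali–Adams hierarchy. When instances may contain non-negative weights and equality constraints, it solves no other (Theorem 6.3). We derive this from the first result, by showing that the optimal face of the linear program is described by $\mathrm{Bool}(P^*)$ for another instance $P^*$ with the same fractional polymorphisms.

The closest earlier results are the following.

- Kolmogorov, Thapper and Živný [12] characterized the languages solved by the basic linear program, which is the dual of OSAC without an upper bound. Thapper and Živný [16] showed that all other finite-valued languages are NP-hard.
- Kolmogorov, Krokhin and Rolínek [11] proved that the linear program is exact under the hypotheses of our Theorem 4.1. We use their theorem and strengthen it. Their result requires distributions with equal marginals, whereas arc consistency provides only sets with equal projections.
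- Thapper and Živný [17] showed that the fixed levels of the Sherali–Adams hierarchy collapse to level $(2,3)$, which introduces a distribution for every triple of variables. The remaining languages need linear levels even in the Lasserre hierarchy [18].
- For classical CSPs, Kozik [14] showed that singleton arc consistency solves every language of bounded width. Theorem 6.3 is a counterpart for optimization. Singleton tests by linear programming have also been studied for promise CSPs [5].

Sections 2 and 3 give the definitions and the published results that we use. Section 4 proves the exactness of VAC, and Section 5 weakens the condition on hard constraints. Section 6 treats OSAC. Section 7 discusses the limits of the results.

## 2. Valued constraint satisfaction

Let $D$ be a finite set. A *cost function* is a map $f:D^r\to\mathbb Q\cup\{\infty\}$. We write $\mathrm{Feas}(f)$ for its set of finite-cost tuples and $\mathrm{Opt}(f)$ for the minimizers among them. A relation is identified with the function equal to $0$ on it and to $\infty$ elsewhere. By convention, $0\cdot\infty=\infty$.

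**Definition 2.1.** *A VCSP $P$ consists of variables $i\in X$ with non-empty domains $d_i\subseteq D$, a rational constant $c_\varnothing\ge0$, and finitely many non-negative cost functions $c_S$. Each scope $S$ is a tuple of distinct variables. The cost of an assignment $x$ is*
$$\mathrm{Val}_P(x)=c_\varnothing+\sum_S c_S(x[S]),$$
*and $\mathrm{opt}(P)$ is its minimum. We call $P$* minimal *if every value of every domain occurs in an assignment of finite cost.*

Tuples outside the domains have infinite cost. Every variable carries a unary cost function, possibly zero. Several cost functions may have the same scope, in which case $S$ also serves as an index.

Two classical CSPs are associated with $P$. The relations of $\mathrm{Feas}(P)$ consist of the tuples of finite cost, and those of $\mathrm{Bool}(P)$ consist of the tuples of cost zero.

### 2.1. Local consistency

**Definition 2.2.** *Consider a CSP with relations $R_S$ and a family of non-empty sets $B_i\subseteq d_i$. Put $R_S^B=R_S\cap\prod_{j\in S}B_j$.*

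1. *The family is* arc consistent *if $R_S^B$ projects onto $B_i$ whenever $i\in S$.*
2. *It is* cycle consistent *if it is arc consistent and the following holds. Let $i_0,S_1,i_1,\dots,S_l,i_l=i_0$ be a closed walk, meaning that $i_{q-1}$ and $i_q$ are distinct variables of $S_q$. For every $a\in B_{i_0}$ there are values $a=a_0,a_1,\dots,a_l=a$ such that each pair $(a_{q-1},a_q)$, assigned to $(i_{q-1},i_q)$, extends to a tuple of $R_{S_q}^B$.*

*A VCSP $P$ is* VAC *if $\mathrm{Bool}(P)$ has an arc consistent family.*

A CSP is cycle consistent if its family of domains is. It is *singleton arc consistent* if, for each $i$ and $a\in d_i$, it has an arc consistent family with $B_i=\{a\}$. This implies cycle consistency, since a closed walk can be followed inside that family.

**Definition 2.3.** *A* lift *of $P$ is a VCSP with constant term zero in which every variable has a* type *$i\in X$ and the domain $d_i$. Each of its cost functions is a non-negative rational multiple of some $c_S$, applied to variables whose types form the tuple $S$. A* tree lift *is a lift whose multipliers equal 1 and whose incidence graph of variables and cost functions is a tree.*

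Lifts are closed under disjoint union, scaling, and identification of variables of the same type. The next lemma is standard [7, 8].

**Lemma 2.4.** *Let $B_i\subseteq d_i$ for $i\in X$.*

1. *$\mathrm{Bool}(P)$ has an arc consistent family inside $(B_i)$ if and only if every tree lift has a zero-cost assignment with values in the sets $B_i$. The largest such family is obtained from the $B_i$ and the relations of $\mathrm{Bool}(P)$ by finitely many conjunctions and projections.*
2. *If $(B_i)$ is arc consistent in $\mathrm{Bool}(P)$, then each value of $B_i$, at any variable of type $i$ of a tree lift, extends to such an assignment.*

*The same holds for $\mathrm{Feas}(P)$ and finite-cost assignments.*

**Proof:** In an arc consistent family, an assignment can be extended outwards from any vertex of a tree. Conversely, each domain computed while enforcing arc consistency is, by induction, the set of values which extend at the root of some tree lift. A domain wipe-out therefore yields a tree lift with no suitable assignment. ∎

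### 2.2. Fractional solutions

A *fractional solution* $\mu$ of $P$ consists of probability distributions $\mu_i$ on $d_i$ and $\mu_S$ on $\mathrm{Feas}(c_S)$, such that $\mu_S$ has marginal $\mu_i$ for each $i\in S$. Its cost is
$$c_\varnothing+\sum_S\sum_t\mu_S(t)c_S(t),$$
where $t$ ranges over $\mathrm{Feas}(c_S)$. Let $\mathrm{lp}(P)$ be the least such cost, or $\infty$ if there is no fractional solution. Clearly $\mathrm{lp}(P)\le\mathrm{opt}(P)$. By linear programming duality, $\mathrm{lp}(P)$ is the OSAC bound in the absence of an upper bound [6].

## 3. Tractable languages

A *language* $\Gamma$ is a finite set of non-negative cost functions on $D$. An *instance of $\Gamma$* is a VCSP with domains $D$ whose cost functions are non-negative rational multiples of members of $\Gamma$, equality constraints, or zero unary functions.

Operations are applied to tuples component-wise. A $k$-ary *fractional polymorphism* of $\Gamma$ is a probability distribution $\omega$ on operations $g:D^k\to D$ such that
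$$\mathbb E_{g\sim\omega}\,f(g(t^1,\dots,t^k))\le\frac1k\sum_{j=1}^k f(t^j)\tag{1}$$
for all $f\in\Gamma$ and $t^1,\dots,t^k\in\mathrm{Feas}(f)$. The set $\mathrm{supp}(\Gamma)$ contains the operations having positive probability in some fractional polymorphism.

Let $\overline\Gamma$ be the set of all cost functions satisfying (1) for every fractional polymorphism of $\Gamma$. The following properties follow directly from (1).

- $\overline\Gamma$ is closed under sums, non-negative scaling, addition of constants, identification of variables and minimization over variables.
- A relation belongs to $\overline\Gamma$ if and only if it is preserved by $\mathrm{supp}(\Gamma)$.
- If $f\in\overline\Gamma$, then $\mathrm{Feas}(f)$ and $\mathrm{Opt}(f)$ belong to $\overline\Gamma$.

We say that $P$ is *over* $\overline\Gamma$ if its cost functions and its domains belong to $\overline\Gamma$.

The language $\Gamma$ is *cyclic* if it has a fractional polymorphism of arity at least 2 whose operations are all invariant under cyclic shifts of their arguments. A language which is not cyclic is NP-hard [15, 10].

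A *weak near-unanimity operation* is one satisfying
$$w(b,a,\dots,a)=w(a,b,\dots,a)=\dots=w(a,\dots,a,b).$$
We do not require idempotence. The language $\Gamma$ has *bounded width* if $\mathrm{supp}(\Gamma)$ contains such an operation of every arity $k\ge3$. These are exactly the languages solved by a fixed level of the Sherali–Adams hierarchy [17]. They are cyclic [15, 10].

We use four further published results.

**Theorem 3.1** (Kolmogorov, Krokhin and Rolínek [11]). *If $\Gamma$ is cyclic and $P$ is a minimal VCSP over $\overline\Gamma$, then $\mathrm{lp}(P)=\mathrm{opt}(P)$.*

**Theorem 3.2** (Kozik [14]; see also Zhuk [20]). *A cycle consistent CSP has a solution if its relations and domains are preserved by a weak near-unanimity operation of each arity $k\ge3$.*

This is usually stated for idempotent operations. The general case follows by retracting onto a core, which preserves cycle consistency.

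**Lemma 3.3** (Thapper and Živný [17]). *An operation which preserves the set of optimal assignments of every instance of $\Gamma$ belongs to $\mathrm{supp}(\Gamma)$.*

Our instances include those of the form $0\cdot f$, so such an operation preserves each $\mathrm{Feas}(f)$, as required in [17].

**Theorem 3.4** (see [2, 3, 4]). *Let $\Delta$ be a finite set of relations on $D$. Suppose that, for some arity at least 3, no weak near-unanimity operation preserves $\Delta$. Then there are a prime $p$, an integer $h$, maps $\alpha:\mathbb Z_p\to D^h$ and $\beta:D^h\to\mathbb Z_p$, and relations $E_0,E_1\subseteq(D^h)^3$ with the following properties. Each $E_b$ is obtained from $\Delta$ and equality by conjunction and projection. The map $\alpha$ sends solutions of $x+y+z=b$ into $E_b$, and $\beta$ sends $E_b$ into the set of these solutions.*

## 4. Exactness of virtual arc consistency

**Theorem 4.1.** *Let $\Gamma$ be cyclic and let $P$ be a minimal VCSP over $\overline\Gamma$. If $P$ is VAC, then $\mathrm{opt}(P)=c_\varnothing$.*

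For submodular functions, Cooper et al. select the largest value in each arc consistent domain. That argument works whenever a semilattice operation preserves the zero-cost tuples. In general there is no such operation.

For example, take $D=\{0,1,2,3\}$ with the functions $|x+y-2|$ and $|x+y-4|$. Round the midpoint of two values, when it is fractional, to the even neighbor or to the odd neighbor (compare [9]). These two commutative operations, with weight $\frac12$ each, satisfy (1). Indeed, the two resulting values of $x+y$ have the same mean as the original ones, and no even integer lies strictly between them. But a semilattice operation $s$ preserving both zero sets would have $s(0,2)=1$ and $s(1,3)=2$. The first equation forces $s(1,2)=1$ and the second forces $s(1,2)=2$.

A finite-cost assignment of $P$ gives one of any lift, by assigning each variable the value of its type. Lifts of a minimal VCSP are therefore minimal. By Theorem 3.1, it is enough to prove the following proposition.

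**Proposition 4.2.** *Let $P$ be minimal and VAC, and suppose that $\mathrm{lp}(Q)=\mathrm{opt}(Q)$ for every lift $Q$ of $P$. Then $\mathrm{opt}(P)=c_\varnothing$.*

We fix such a VCSP $P$ until the end of the proof. We will show that any suitable domain with two or more values can be reduced without causing a wipe-out in $\mathrm{Bool}(P)$.

### 4.1. Definable relations

Call a relation *definable* if it is the projection of the set of optimal assignments of a lift onto a list of its variables, with repetitions allowed. Each $d_i$, equality on $d_i$, and each $\mathrm{Feas}(c_S)$ is definable. So is each relation of $\mathrm{Bool}(P)$, since it is non-empty and hence equals $\mathrm{Opt}(c_S)$.

Any non-empty relation obtained from definable relations by conjunction and projection, with matching types, is definable. To see this, glue the corresponding lifts along the shared variables. As the conjunction is satisfiable, an assignment is optimal exactly when it is optimal in every part.

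Call a function $u$ on $d_i$ *expressible* if, for some lift and some variable $v$ of type $i$, $u(a)$ is the least cost of an assignment with $v=a$. Expressible functions are finite, because lifts are minimal. They are closed under non-negative rational combinations.

If $u$ is expressible and $M\subseteq d_i$ is definable, then the set of minimizers of $u$ on $M$ is definable. It equals $\mathrm{Opt}(u+Kw)$, where $w$ is expressible, $\mathrm{Opt}(w)=M$, and $K$ is large.

In the proof of Proposition 4.2, a $k$-ary *operation* is a family of maps $d_i^k\to d_i$, one for each type. It is *admissible* if it preserves all definable relations, and *symmetric* if it is invariant under permutations of its arguments. Admissible operations are closed under composition. The next lemma adapts constructions from [12, 16].

**Lemma 4.3.** *For every $k$ there is a lift $I_k$, with variables $(i,a)$ for $a\in d_i^k$, in which the $k$ projections are optimal assignments and every optimal assignment is an admissible operation. Some optimal assignment is symmetric.*

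**Proof:** For each non-admissible $k$-ary operation $g$, choose a lift $Q_g$ with optimal assignments $x^1,\dots,x^k$ such that $g(x^1,\dots,x^k)$ is not optimal. Rename each variable $v$ of type $i$ as $(i,(x_v^1,\dots,x_v^k))$. Let $I_k$ be the sum of these finitely many renamed lifts.

Every assignment of $I_k$ costs at least $\sum_g\mathrm{opt}(Q_g)$. The projections attain this cost. A non-admissible operation $g$ does not, because of the term $Q_g$.

Form $J_k$ from $I_k$ by identifying $(i,a)$ and $(i,a')$ whenever $a'$ is a permutation of $a$. In the uniform mixture of the projections, the marginal of $(i,a)$ is the empirical distribution of the entries of $a$. This mixture is therefore a fractional solution of $J_k$. Hence
$$\mathrm{opt}(J_k)=\mathrm{lp}(J_k)\le\mathrm{opt}(I_k),$$
and an optimal assignment of $J_k$ is the required symmetric operation. ∎

**Lemma 4.4.** *In proving Proposition 4.2, we may assume that every $a\in d_i$ is the unique minimizer of an expressible function $u_a$ on $d_i$.*

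**Proof:** Suppose that an admissible unary operation $e$ is not surjective on some domain. Replace every $d_i$ by $e(d_i)$. The optimum of each lift is unchanged, and its value of $\mathrm{lp}$ cannot decrease, so the two remain equal. The operation $e$ maps finite-cost assignments to finite-cost assignments, and arc consistent families of $\mathrm{Bool}(P)$ to arc consistent families. The smaller VCSP thus satisfies all the hypotheses, and it suffices to treat it.

We may therefore assume that the admissible unary operations form a group $\{e_1,\dots,e_k\}$. Let $g$ be admissible, symmetric and $k$-ary. The operation $a\mapsto g(e_1(a),\dots,e_k(a))$ is admissible and constant on each orbit of the group. As it is bijective, the group is trivial.

The identity is then the only optimal assignment of $I_1$. The variable $(i,a)$ of $I_1$ expresses $u_a$. ∎

In particular, all singletons are now definable.

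### 4.2. Reducing a domain

Two-element sets selected by unary cost functions were used by Thapper and Živný [16]. Here they provide operations which move in a prescribed direction.

**Lemma 4.5.** *Let $B\subseteq d_i$ be definable and let $\varnothing\ne Z\subsetneq B$. There are $z\in Z$, $z'\in B\setminus Z$ and an admissible symmetric binary operation $s$ with $s(z,z')=z'$.*

**Proof:** Choose an inclusion-minimal definable set $M\subseteq B$ meeting both $Z$ and $B\setminus Z$. Take any $z\in M\cap Z$ and $z'\in M\setminus Z$, and put
$$w_\theta=(1-\theta)u_z+\theta u_{z'}.$$
The difference $\min_{M\cap Z}w_\theta-\min_{M\setminus Z}w_\theta$ is negative at $\theta=0$ and positive at $\theta=1$. It is continuous and piecewise linear with rational coefficients, so it vanishes at a rational $\theta\in(0,1)$.

The minimizers of this $w_\theta$ on $M$ form a definable set meeting both parts. Thus $w_\theta$ is constant on $M$, and $z'$ is the unique maximizer of $u_z$ on $M$. Since $z'$ was arbitrary, $|M\setminus Z|=1$. By symmetry, $M=\{z,z'\}$.

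Write $u=u_{z'}$. Attach a lift expressing $\varepsilon u$ to the variable $(i,(z,z'))$ of $J_2$. Extend the mixture of the two projections by mixing best assignments of the attached lift for $z$ and for $z'$. This gives a fractional solution. Since $\mathrm{lp}=\mathrm{opt}$ on lifts, some symmetric operation $s$ satisfies
$$\mathrm{Val}_{I_2}(s)+\varepsilon u(s(z,z'))\le\mathrm{opt}(I_2)+\varepsilon\,\frac{u(z)+u(z')}2 .$$
For sufficiently small $\varepsilon>0$, this forces $s$ to be optimal in $I_2$. Hence $s$ is admissible and $s(z,z')\in M$. The inequality also gives $u(s(z,z'))<u(z)$, so $s(z,z')=z'$. ∎

A relation $R\subseteq B^n$ is *subdirect* if each of its coordinate projections is $B$. The next lemma is the main step. Its analysis of binary relations is a familiar one in absorption theory [1, 20]. The cost functions enter through Lemma 4.5, which turns a central relation into a set that absorbs under a binary operation.

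**Lemma 4.6.** *Let $B\subseteq d_i$ be definable with $|B|\ge2$. There is a definable set $C\subsetneq B$ such that every definable subdirect relation $R\subseteq B^n$, of any arity $n$, meets $C^n$.*

**Proof:** For a binary relation $H$, put $H[x]=\{y:(x,y)\in H\}$. Call a definable relation $H\subseteq B^2$ *central* if $H[x]$ is non-empty for all $x\in B$, and equals $B$ for some but not all $x\in B$.

*Case 1: there is a central relation $H$.* Apply Lemma 4.5 to $Z=\{x:H[x]=B\}$, and let $C=H[z']$. For $c\in C$ and $b\in B$, applying $s$ to $(z',c),(z,b)\in H$ gives
$$s(c,b)=s(b,c)\in C.$$
Given $R$, choose tuples $r^j\in R$ with $r^j_j\in C$. Then
$$s(r^1,s(r^2,\dots,s(r^{n-1},r^n)\dots))\in R\cap C^n.$$

*Case 2: there is no central relation.* Choose a maximal definable equivalence relation on $B$ other than $B^2$, and let $A$ be its set of classes. Call a relation on $A$ definable if its preimage is definable. Images of definable relations, including singletons, are definable, and admissible operations act on $A$. There is no central relation on $A$, and its only definable equivalence relations are equality and $A^2$.

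We claim that a definable subdirect relation $R\subseteq A^2$ is either $A^2$ or the graph of a bijection. Suppose that it is neither. After transposing if necessary, $R[x]\cap R[x']\ne\varnothing$ for some $x\ne x'$. Define
$$R_0=R,\qquad R_{j+1}=\{(x,x'):R_j[x]\cap R_j[x']\ne\varnothing\}.$$
This sequence stabilizes at the transitive closure of $R_1$, which must be $A^2$. Let $H$ be its last member different from $A^2$. Then $H$ is subdirect and any two sets $H[x]$ intersect.

If all the sets $H[x]$ had a common element, the transpose of $H$ would be central. Choose therefore a smallest set $\{a_1,\dots,a_l\}$ with $\bigcap_jH[a_j]=\varnothing$. We have $l\ge3$. The definable relation
$$\{(x,x'):H[a_1]\cap\dots\cap H[a_{l-2}]\cap H[x]\cap H[x']\ne\varnothing\}$$
contains $(x,x)$ and $(a_1,x)$ for every $x$, but not $(a_{l-1},a_l)$. It is central, and this contradiction proves the claim.

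Let $g$ be an admissible symmetric operation of arity $|A|$, and let $a^*$ be its value on a list of all the elements of $A$. Applying $g$ to the pairs of a definable bijection shows that this bijection fixes $a^*$.

We show by induction on $n$ that every definable subdirect $R\subseteq A^n$ contains $(a^*,\dots,a^*)$. The relation $R'=\{r\in R:r_1=a^*\}$ is non-empty. For $j>1$, consider the projection of $R$ on coordinates $1,j$. If it is a bijection, coordinate $j$ equals $a^*$ throughout $R'$. If it is $A^2$, then $R'$ projects onto $A$ in coordinate $j$. Apply the induction hypothesis to the projection of $R'$ on the coordinates of the second kind, if there are any.

The class $C=a^*$ therefore has the required property. ∎

**Proof of Proposition 4.2:** By Lemma 2.4, the largest arc consistent family of $\mathrm{Bool}(P)$ consists of definable sets. Choose an arc consistent family $(B_i)$ of definable sets with $\sum_i|B_i|$ least.

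Suppose that $|B_y|\ge2$, and take $C\subsetneq B_y$ from Lemma 4.6. In any tree lift, the zero-cost assignments with values in the $B_i$ form a definable relation. Its projection on the variables of type $y$ is subdirect, by Lemma 2.4. Hence one such assignment gives all these variables values in $C$.

By Lemma 2.4 again, replacing $B_y$ by $C$ and enforcing arc consistency gives a smaller family of non-empty definable sets. This is a contradiction. All the $B_i$ are thus singletons, and they form a solution of $\mathrm{Bool}(P)$. ∎

This completes the proof of Theorem 4.1.

### 4.3. Finite costs

A finite-valued language is either NP-hard or has a binary fractional polymorphism made of commutative operations [16]. In the second case, a fixed selection rule replaces the choice of the largest value.

**Corollary 4.7.** *Let $\Gamma$ be finite-valued and cyclic. There is a map $\varphi$ from the non-empty subsets of $D$ to $D$ with the following properties.*

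1. *If $P$ is an instance of $\Gamma$ and $(B_i)$ is arc consistent in $\mathrm{Bool}(P)$, then the assignment $x_i=\varphi(B_i)$ has cost $c_\varnothing$.*
2. *For every $k$, the operation $(a_1,\dots,a_k)\mapsto\varphi(\{a_1,\dots,a_k\})$ belongs to $\mathrm{supp}(\Gamma)$.*

**Proof:** Let $\mathcal F$ consist of the members of $\overline\Gamma$ which are finite on all constant tuples. We seek $\varphi$ such that
$$(\varphi(R_1),\dots,\varphi(R_r))\in\mathrm{Opt}(f)\tag{2}$$
whenever $f\in\mathcal F$ and $R_1,\dots,R_r$ are the coordinate projections of a non-empty set $R\subseteq\mathrm{Opt}(f)$. There are only finitely many candidate maps, so it suffices to treat finitely many functions $f$.

Create a variable $v_B$ with domain $D$ for each non-empty $B\subseteq D$. For every pair $(f,R)$, place $f-\min f$ on new variables, and constrain the $j$th of them to equal $v_{R_j}$. This VCSP is minimal, since constant assignments have finite cost. The sets $B$ and $R_j$ show that it is VAC. Theorem 4.1 gives a zero-cost assignment, whose values on the $v_B$ define $\varphi$.

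Property 1 follows from (2). So does property 2, by Lemma 3.3, since the objective function of every instance of $\Gamma$ lies in $\mathcal F$. ∎

Thus the support of every tractable finite-valued language contains totally symmetric operations of all arities. The symmetric operations provided by [12] may depend on the multiplicities of their arguments. These depend only on the set of arguments.

## 5. Locally consistent hard constraints

Minimality is a global condition. For languages of bounded width, a local condition suffices.

**Theorem 5.1.** *Let $\Gamma$ have bounded width and let $P$ be a VCSP over $\overline\Gamma$ such that $\mathrm{Feas}(P)$ is cycle consistent. If $P$ is VAC, then $\mathrm{opt}(P)=c_\varnothing$.*

The proof removes values from $\mathrm{Bool}(P)$ by adding finite costs. This leaves $\mathrm{Feas}(P)$ unchanged, so that its consistency can be used at every step.

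**Proof:** Call a family $u=(u_i)$ of unary functions in $\overline\Gamma$ a *penalty* if each $u_i$ is finite and non-negative on $d_i$, and the VCSP $P+u$ obtained by adding them is VAC. The zero family is a penalty. Put $B_i=\{a\in d_i:u_i(a)=0\}$, and choose a penalty minimizing $\sum_i|B_i|$. Write
$$h_S(t)=c_S(t)+\sum_{j\in S}u_j(t_j).$$

We first show that $(B_i)$ is arc consistent in $\mathrm{Bool}(P)$. For $i\in S$, the function $a\mapsto\min\{h_S(t):t_i=a\}$ belongs to $\overline\Gamma$ and is finite on $d_i$. It vanishes on the $i$th set of any arc consistent family of $\mathrm{Bool}(P+u)$. Adding it to $u_i$ therefore gives a penalty. By the choice of $u$, it vanishes on $B_i$, as required.

Now take a closed walk $i_0,S_1,i_1,\dots,S_l,i_l=i_0$. Construct a ring $W$ with variables $v_0,\dots,v_l=v_0$, where $v_q$ has domain $d_{i_q}$. On $(v_{q-1},v_q)$ place the function
$$(a,b)\mapsto\min\{h_{S_q}(t):t_{i_{q-1}}=a,\ t_{i_q}=b\}.$$
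The ring is over $\overline\Gamma$. It is minimal, by cycle consistency of $\mathrm{Feas}(P)$ applied to each rotation of the walk. The sets $B_{i_q}$ are arc consistent in $\mathrm{Bool}(W)$. Let $w(a)$ be the least cost of $W$ with $v_0=a$. Then $w$ belongs to $\overline\Gamma$ and is finite on $d_{i_0}$.

We claim that adding $w$ to $u_{i_0}$ gives a penalty. Take a tree lift of $P$, add $u_i$ at every variable of type $i$, and attach a separate copy of $W$, by its variable $v_0$, at every variable of type $i_0$. The tree and the rings are minimal, and each ring meets the rest in one variable. The resulting VCSP is therefore minimal. It is over $\overline\Gamma$, and the sets $B_i$ show that it is VAC. By Theorem 4.1 it has a zero-cost assignment. As the tree lift was arbitrary, Lemma 2.4 proves the claim.

By the choice of $u$, the function $w$ vanishes on $B_{i_0}$. Hence $(B_i)$ is cycle consistent in $\mathrm{Bool}(P)$. The sets $B_i$ and the relations of $\mathrm{Bool}(P)$ are sets of minimizers of members of $\overline\Gamma$, so they are preserved by $\mathrm{supp}(\Gamma)$. Theorem 3.2 now gives a solution of $\mathrm{Bool}(P)$. ∎

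A language is *conservative* if it contains all $\{0,1\}$-valued unary functions. Such a language is either NP-hard or of bounded width [13, 17]. For these languages, shifting costs preserves our hypotheses.

**Corollary 5.2.** *Let $P$ be an instance of a conservative language $\Gamma$ of bounded width. Enforce singleton arc consistency on $\mathrm{Feas}(P)$, and suppose that no domain becomes empty. Every VAC instance subsequently obtained by soft arc consistency operations which shift finite costs has $c_\varnothing=\mathrm{opt}(P)$.*

**Proof:** An operation of $\mathrm{supp}(\Gamma)$ maps arc consistent families which are singletons at $i$ to another such family. It therefore preserves the largest singleton arc consistent family of domains, and the reduced instance is over $\overline\Gamma$.

Every finite unary function belongs to $\overline\Gamma$, being a constant plus a non-negative combination of $\{0,1\}$-valued ones. Shifting finite costs only adds such functions to existing cost functions. It preserves membership in $\overline\Gamma$, the finite-cost tuples and the optimum. Theorem 5.1 applies. ∎

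## 6. The power of optimal soft arc consistency

### 6.1. From fractional solutions to virtual arc consistency

Suppose that $\mathrm{lp}(P)<\infty$. Let $\mathrm{Frac}(P)$ be the CSP whose values and tuples are those having positive probability in some fractional solution. It depends only on the hard constraints of $P$.

Establishing OSAC gives a VAC instance, but its cost functions may leave $\overline\Gamma$. The following construction stays inside $\overline\Gamma$. It uses the known realization of rational fractional solutions in finite graph covers [19].

**Lemma 6.1.** *Let $P$ be over $\overline\Gamma$ with $\mathrm{lp}(P)<\infty$. There is a VCSP $P^*$ over $\overline\Gamma$, with the same variables and scopes, such that $\mathrm{Feas}(P^*)=\mathrm{Frac}(P)$. Its zero-cost tuples are exactly those having positive probability in some optimal fractional solution of $P$.*

**Proof:** By averaging, choose a rational fractional solution $\mu$ with largest support, and a rational optimal one $\nu$ with largest support among the optimal ones. Choose a positive integer $N$ such that all the numbers $N\mu_S(t)\nu_S(t')$ are integers.

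For each $S$, form a list of $N$ pairs in which $(t,t')$ occurs $N\mu_S(t)\nu_S(t')$ times. Form a list of pairs of values for each variable $i$ in the same way. Since the marginals agree, for $i\in S$ there is a permutation $\pi_{S,i}$ of $\{1,\dots,N\}$ such that entry $k$ of the list of $S$ restricts on $i$ to entry $\pi_{S,i}(k)$ of the list of $i$.

Let $G$ be the group of all permutations of $\{1,\dots,N\}$. Define a lift $Q$ with variables $(i,\sigma)$, for $\sigma\in G$. For each $S$ and $\sigma$, it contains a copy $(S,\sigma)$ of $c_S$ on the variables $(i,\pi_{S,i}\circ\sigma)$, $i\in S$.

Averaging a finite-cost assignment $x$ of $Q$ over $\sigma$ gives a fractional solution of $P$ of cost $c_\varnothing+\mathrm{Val}_Q(x)/|G|$. In particular, give $(i,\sigma)$ the first component of entry $\sigma(1)$ of the list of $i$. This assignment averages to $\mu$. The second components give an assignment which averages to $\nu$. It follows that an assignment of $Q$ is optimal exactly when its average is optimal.

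The maps $\sigma\mapsto\sigma\circ\tau$, for $\tau\in G$, are automorphisms of $Q$ and act transitively on the copies of each $c_S$. A tuple used at one copy can thus be moved to any other copy without changing the total cost. Define
$$c_S^*(t)=\min\{\mathrm{Val}_Q(x):x\text{ gives the tuple }t\text{ to }(S,\mathrm{id})\}-\mathrm{opt}(Q).$$
This function belongs to $\overline\Gamma$. It is finite exactly on the support of $\mu_S$, and zero exactly on the support of $\nu_S$. Take the $c_S^*$ as cost functions, with constant term zero, and the supports of the $\mu_i$ as domains. These domains are projections of the relations $\mathrm{Feas}(c_S^*)$, so they also belong to $\overline\Gamma$. ∎

**Theorem 6.2.** *Let $\Gamma$ have bounded width and let $P$ be over $\overline\Gamma$ with $\mathrm{lp}(P)<\infty$. If $\mathrm{Frac}(P)$ is cycle consistent, then $\mathrm{lp}(P)=\mathrm{opt}(P)$.*

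**Proof:** Take $P^*$ and $\nu$ as above. The supports of the $\nu_i$ show that $P^*$ is VAC. By Theorem 5.1, there is an assignment $x$ all of whose tuples have positive probability in $\nu$.

Let $\delta_x$ be the fractional solution concentrated on $x$. For small $\varepsilon>0$, the vector $(1+\varepsilon)\nu-\varepsilon\delta_x$ is a fractional solution. Its cost is at least that of $\nu$, so $\mathrm{Val}_P(x)\le\mathrm{lp}(P)$. ∎

### 6.2. OSAC under an upper bound

Let $m>0$ be a rational upper bound. Write $P_{S,t}$ for the current VCSP with the variables of $S$ fixed to $t$. In our notation, the polynomial-time algorithm in the proof of [6, Theorem 5.8] is the following.

**Algorithm $\mathrm{OSAC}_m$.**

1. While some tuple $t$ with $c_S(t)<\infty$ satisfies $\mathrm{lp}(P_{S,t})\ge m$, set $c_S(t)$ to $\infty$. Unary cost functions are included.
2. Let $P^\infty$ be the resulting VCSP. Return $\min\{m,\mathrm{lp}(P^\infty)\}$.

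The algorithm *solves* $\Gamma$ if it returns $\min\{m,\mathrm{opt}(P)\}$ for every instance $P$ of $\Gamma$ and every $m$.

The instance $P^\infty$ need not be minimal, so Theorem 3.1 does not apply to it directly. Consider the Boolean constraints
$$y\le y_k,\qquad (y_k=0)\vee(x_k\ne x_{k+1})\qquad(k\in\mathbb Z_3).$$
They are preserved by the constant operations with value 0, so they form a language of bounded width. No solution has $y=1$. Yet step 1 deletes nothing. Every allowed tuple not involving $y=1$ extends to a solution, and $y=y_0=y_1=y_2=1$ extends to a fractional solution with uniform $x_k$.

**Theorem 6.3.** *The algorithm $\mathrm{OSAC}_m$ solves a finite language $\Gamma$, with non-negative weights and equality constraints allowed in instances, if and only if $\Gamma$ has bounded width.*

**Proof:** $\Leftarrow$: No tuple of an assignment of cost less than $m$ is ever deleted. The returned value is therefore at most $\min\{m,\mathrm{opt}(P)\}$. It remains to show that $\mathrm{lp}(P^\infty)\ge\mathrm{opt}(P)$, and we may assume that $\mathrm{lp}(P^\infty)$ is finite.

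Call a family $(B_i)$ *self-supporting* if, for every $i$ and $a\in B_i$, some fractional solution of $P$ uses only values of the family and has $\mu_i(a)=1$. The values of finite unary cost in $P^\infty$ form a self-supporting family. So do the values of any finite-cost assignment of $P$. Unions of self-supporting families are self-supporting, so there is a largest one, $(d_i^\circ)$.

Let $g\in\mathrm{supp}(\Gamma)$ be $k$-ary. Given $k$ fractional solutions, apply $g$ to independent samples from them, on each scope and each variable. This produces a fractional solution, which is concentrated on one value at $i$ if all $k$ given solutions are. The family $(g(d_i^\circ,\dots,d_i^\circ))$ is therefore self-supporting, and $g$ preserves each $d_i^\circ$.

The restriction $P^\circ$ of $P$ to these domains is thus over $\overline\Gamma$. The supports of any fractional solution of $P^\circ$ form an arc consistent family of $\mathrm{Frac}(P^\circ)$. Hence $\mathrm{Frac}(P^\circ)$ is singleton arc consistent, and so cycle consistent. Theorem 6.2 gives
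$$\mathrm{lp}(P^\infty)\ge\mathrm{lp}(P^\circ)=\mathrm{opt}(P^\circ)=\mathrm{opt}(P).$$

$\Rightarrow$: We simulate linear equations, as in the lower bounds of [17, 18]. Suppose that $\mathrm{supp}(\Gamma)$ contains no weak near-unanimity operation of some arity $k\ge3$. By Lemma 3.3, each of the finitely many such operations fails to preserve the optimal assignments of some instance of $\Gamma$. Apply Theorem 3.4 to the set $\Delta$ of these relations.

Each $E_b$ is non-empty. By adding the instances which occur in its definition, we obtain an instance $K_b$ of $\Gamma$ whose optimal assignments project onto $E_b$. For each solution $\tau$ of $x+y+z=b$, fix an optimal assignment $\hat\tau$ of $K_b$ extending $\alpha(\tau)$.

Consider a $3\times3$ array of unknowns in $\mathbb Z_p$, with row sums $0,0,0$ and column sums $0,0,1$. This system has no solution. Construct $P$ by replacing each unknown by $h$ variables and each equation by a copy of the appropriate $K_b$. Let $v$ be the sum of the six optima of these copies. An assignment of cost $v$ would solve the system through $\beta$. We can therefore choose $m$ with $v<m\le\mathrm{opt}(P)$.

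Fix one equation and one of its solutions $\tau$. For each of the six equations, choose uniformly a solution $\tau'$ agreeing with $\tau$ on their shared unknowns, and use $\hat\tau'$ on the corresponding copy. Distinct equations share at most one unknown. Every unknown not fixed by $\tau$ is therefore uniform in both equations containing it. We obtain a fractional solution of cost $v$ which is concentrated on $\hat\tau$ in the chosen copy.

Let $T$ be the set of tuples occurring in the assignments $\hat\tau$ on the six copies. All these fractional solutions use only tuples of $T$, and each tuple of $T$ has probability 1 in one of them. No tuple of $T$ can be the first of $T$ to be deleted. The algorithm thus returns at most $v$, whereas $\min\{m,\mathrm{opt}(P)\}=m$. ∎

## 7. Discussion

### 7.1. Shifting costs out of a language

Theorems 4.1 and 5.1 apply to a VAC instance whose own cost functions lie in $\overline\Gamma$. For conservative languages, shifting finite costs preserves this property, which gives Corollary 5.2. For other languages it may be lost, and we do not claim that an arbitrary VAC closure is optimal. Theorem 6.3 has no such restriction, because Lemma 6.1 supplies a suitable instance within the proof.

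### 7.2. A single linear program

Theorem 6.2 assumes cycle consistency of $\mathrm{Frac}(P)$. We have not been able to replace this by cycle consistency of $\mathrm{Feas}(P)$. Such a strengthening would show that classical singleton arc consistency, followed by a single linear program, solves every language of bounded width.

## 8. Conclusion

The exactness of VAC, proved by Cooper et al. for submodular instances, holds for all minimal instances whose cost functions share a cyclic fractional polymorphism. This includes the instances of every tractable finite-valued language. Under bounded width, minimality can be replaced by cycle consistency of the hard constraints.

As a consequence, their algorithm for OSAC under an upper bound solves exactly the languages of bounded width, with weights and equalities allowed. Higher levels of the Sherali–Adams hierarchy can improve the bound on individual instances, but no fixed level solves an additional language.
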